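# Unphased Power-Law Contacts Identify Generic Diploid and Polyploid 3D Genomes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hi-C experiments usually cannot tell the copies of a locus apart, so the measured contact frequency of two loci is a sum over all pairs of copies. Belyaeva, Kubjas, Sun and Uhler showed that sums of squared distances do not determine a diploid genome, and they restored uniqueness with further measurements. We study the standard model in which each pair of copies contributes its distance to a power $\alpha<0$. We assume noiseless data, a known exponent and known copy numbers. For every $\alpha<0$, we prove that the unphased contact matrix on $n\ge2$ loci determines almost every diploid configuration, up to isometry and relabeling, if and only if $n\ge13$. For ploidy $k\ge3$, we show that $6k+2$ loci suffice and $6k$ do not. We then characterize which sets of contacts suffice, for arbitrary copy numbers and at least eight beads. If $\alpha$ is not an even integer, the configuration is locally determined exactly when one pair of copies can be selected from each contact so as to form a rigid graph. If $\alpha$ is irrational, it is uniquely determined exactly when this remains possible after deleting any one contact and the graph of all contributing pairs is globally rigid.

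## 1. Introduction

Chromosome conformation capture assays such as Hi-C count how often two genomic loci touch [15]. Contacts become rarer with distance, so these counts are used to infer how DNA is arranged in the nucleus. Most cells contain several copies of each locus: two in a diploid organism, and more in polyploid plants and many tumors. Most reads are *unphased*, meaning that they identify two loci but not the copies involved. We ask whether such data determine the positions of all copies.

We use the following model [4, 5]. Locus $i$ consists of a set $P_i$ of $k_i\ge1$ beads, and bead $u$ has position $p_u\in\mathbb R^3$. A simple graph $G=(V,E)$ on the $n$ loci records which contacts are measured. For $ij\in E$ we observe
$$
F_{ij}(p)=\sum_{u\in P_i}\sum_{v\in P_j}\|p_u-p_v\|^{\alpha},\tag{1.1}
$$
where $\alpha<0$ and the $k_i$ are known. The task is to recover $p$ up to an isometry and a relabeling of the beads within each locus. Partially phased data are included, since a phased bead can be treated as a locus with one copy.

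Belyaeva, Kubjas, Sun and Uhler [2] studied diploid data given by sums of squared distances, which is (1.1) with $\alpha=2$. They proved that there are infinitely many solutions, and they obtained uniqueness by adding distances between neighboring beads and three-way contacts. Cifuentes, Draisma, Henriksson, Korchmaros and Kubjas [5] considered $\alpha<0$. For fully unphased diploid data with $\alpha=-2$ and at least 12 loci, they proved generic finiteness by a computer rank calculation, and they suggested that this might extend to other exponents. They also found more than 1000 complex solutions for 12 loci, which motivated their use of partially phased data. Rigidity theory has been applied to the haploid problem in [8]. To our knowledge, uniqueness from fully unphased data was not known for any $\alpha<0$ and any number of loci.

We show that in the model (1.1) the unphased contacts suffice on their own. For every $\alpha<0$, the complete contact matrix determines almost every diploid configuration once there are 13 loci, and 12 loci are too few (section 2, Theorem 2.1). The same theorem covers higher ploidy and varying copy numbers. For at least 29 diploid loci, eight diagonals of the matrix are enough (Corollary 4.4). These results follow from two sufficient conditions that hold for all $\alpha<0$: one for local identifiability (section 3, Theorem 3.1) and one for uniqueness (section 4, Theorem 4.1).

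We then characterize the contact graphs that suffice. We do this for local identifiability when $\alpha$ is not an even integer (Theorem 3.2), and for uniqueness when $\alpha$ is irrational and there are at least eight beads (section 5, Theorem 5.1). In section 6 we use a recent preprint of Jackson and Tanigawa [14] to turn several cases into counting conditions.

Several ideas come from earlier work. Deleting a vertex to prove uniqueness is due to Tanigawa [19], comparing the stresses of two solutions to Connelly [7], and the circle argument in Lemma 5.2 to Hendrickson [13]. Lemma 5.4 uses the differential-algebraic method of Ax [1].

## 2. Thresholds for complete contact matrices

Let $P=\bigcup_iP_i$, $N=3|P|-6$ and $\beta=\alpha/2$. The *bars* of an edge $e=ij$ are the pairs in $B_e=\{uv:u\in P_i,\ v\in P_j\}$. Put $B_A=\bigcup_{e\in A}B_e$ for $A\subseteq E$, and let $B=B_E$ and $\widehat G=(P,B)$. For $b=uv$ write
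$$
d_b=\|p_u-p_v\|^2,\qquad t_b=d_b^{\beta},\qquad\text{so that}\qquad F_e=\sum_{b\in B_e}t_b .
$$
The map $F=(F_e)_{e\in E}$ is defined wherever all $d_b>0$.

Two configurations are *equivalent* if they differ by an isometry and a relabeling within loci. We call $G$ *identifiable* if, for Lebesgue almost every $p$, every $q$ with $F(q)=F(p)$ is equivalent to $p$. No genericity is assumed of $q$.

We call $G$ *locally identifiable* if the Jacobian of $F$ has rank $N$ at some point, and hence at almost every point. By the constant rank theorem, this says that almost every $p$ is an isolated solution modulo isometries. It is therefore necessary for identifiability.

**Theorem 2.1.** *Let $\alpha<0$, $n\ge2$ and $G=K_n$.*

*(a) Suppose all $k_i=2$. Then $G$ is locally identifiable if and only if $n\ge12$, and identifiable if and only if $n\ge13$.*

*(b) Suppose all $k_i=k\ge3$. Then $G$ is locally identifiable if and only if $n\ge6k+1$. For $n=6k+1$, it is identifiable for all $\alpha$ outside a finite set of rational numbers depending on $k$.*

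*(c) Suppose $k\ge2$, all $k_i\le k$ and $n\ge6k+2$. Then $G$ is identifiable.*

The proof is completed at the end of section 5. In the rest of this section we fix terminology and prove two lemmas that are used throughout.

A configuration is *generic* if its coordinates are algebraically independent over $\mathbb Q$. *Rigid* and *globally rigid* refer to generic bar frameworks in $\mathbb R^3$. We write $r$ for the rank function of the generic rigidity matroid, which is the row matroid of the matrix $(\nabla d_b)_b$.

Let $\mathcal X$ be the space of configurations whose beads are distinct and affinely span $\mathbb R^3$, modulo isometries. It is a connected analytic manifold of dimension $N$. A *frame* consists of three noncollinear beads. Placing them at the origin, on the first axis and in the first coordinate plane gives local coordinates on $\mathcal X$. If $|P|\ge5$, the configurations excluded from $\mathcal X$ depend on at most $N-2$ parameters modulo isometries.

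A *symmetry* of $G$ is an analytic diffeomorphism $\Phi$ between connected open subsets of $\mathcal X$ with $F\circ\Phi=F$. It is *trivial on* $S\subseteq V$ if, after one fixed relabeling, $\Phi(p)$ and $p$ are congruent on the beads of $S$ for all $p$. There are finitely many relabelings and squared distances are analytic. So to prove triviality, it is enough to find some relabeling for each $p$ in a set of positive measure. In particular, we may always shrink the domain of $\Phi$.

**Lemma 2.2.** *Let $|P|\ge5$. If $G$ is locally identifiable and every symmetry is trivial on $V$, then $G$ is identifiable.*

*Proof.* Choose $N$ coordinates $F_0$ of $F$ whose Jacobian has rank $N$ almost everywhere. By Sard's theorem, the critical values of $F_0$ and its values at configurations outside $\mathcal X$ form a null set. The preimage of this set is also null. Hence, for almost every $p$, all solutions $q$ are regular points of $F_0$ in $\mathcal X$.

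Cover the regular points by countably many open sets on which $F_0$ is injective. Composing $F_0$ with the local inverses gives countably many analytic diffeomorphisms $\Phi$ with connected domains. Each solution has the form $q=\Phi(p)$ for one of them. The equation $F\circ\Phi=F$ holds either identically or only on a null set. Thus, for almost every $p$, every solution comes from a symmetry. ∎

For $a\in\mathbb R^B$ write $d^a=\prod_bd_b^{a_b}$.

**Lemma 2.3.** *On any open set, monomials $d^a$ whose exponents are distinct modulo $\mathbb Z^B$ are linearly independent over the field $\mathbb R(p)$ of rational functions. The functions $\log d_b$ are linearly independent over $\mathbb R$ modulo constants.*

*Proof.* The $d_b$ are pairwise nonproportional irreducible polynomials over $\mathbb C$. Analytic continuation around a general point of $\{d_b=0\}$ adds $2\pi\mathrm i$ to $\log d_b$ and fixes the other logarithms. This proves the second claim. The same continuation multiplies $d^a$ by $e^{2\pi\mathrm i a_b}$ and fixes rational functions. So the given monomials transform by distinct characters of the monodromy group, which proves the first claim. ∎

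## 3. Local identifiability from unphased contacts

We begin with the rank of the Jacobian. The first theorem holds for every negative exponent.

**Theorem 3.1.** *Let $\alpha<0$ and $n\ge3$. Suppose that $G$ has a rigid spanning subgraph $H$ and pairwise disjoint sets $O_i\subseteq E\setminus E(H)$, where $O_i$ consists of $3(k_i-1)$ edges incident to $i$. Then $G$ is locally identifiable.*

For most exponents there is also an exact criterion. A *phasing* of $G$ is a graph on $P$ that contains exactly one bar from each $B_e$.

**Theorem 3.2.** *Let $\alpha<0$. If $G$ is locally identifiable, then it has a rigid phasing. The converse holds if $\alpha$ is not an even integer.*

Thus, for these exponents, unphased contacts are locally as informative as the best choice of one phased distance per contact.

*Proof.* Row $e$ of the Jacobian is $\beta\sum_{b\in B_e}t_b\,\nabla d_b/d_b$. Expand a minor with row set $A$ multilinearly. Each choice $(b_e)_{e\in A}$ of bars contributes $\prod_et_{b_e}$ times a rational function. This function is nonzero exactly when the corresponding minor of $(\nabla d_{b_e})_{e\in A}$ is nonzero. So a nonzero $N\times N$ minor gives a rigid phasing.

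If $\beta\notin\mathbb Z$, different choices have different exponents modulo $\mathbb Z^B$. By Lemma 2.3 their contributions cannot cancel, which proves the converse. ∎

This argument fails for the commonly used exponents $-2$ and $-4$. To treat them, we send all but one bead of each locus to infinity along complex directions of length zero. These directions are described by the irreducible three-dimensional cone of affine functions
$$
\mathcal C=\{\ell(x)=c-2\nu\cdot x:\ c\in\mathbb C,\ \nu\in\mathbb C^3\setminus\{0\},\ \nu\cdot\nu=0\},
$$
where the dot product is bilinear.

**Lemma 3.3.** *Let $\beta$ be a negative integer, and let $x_1,\dots,x_m\in\mathbb R^3$ have no three collinear. Put $\gamma(\ell)=(\ell(x_j)^\beta)_{j=1}^m$. For every linear surjection $L:\mathbb C^m\to\mathbb C^3$, the map $L\circ\gamma$ has rank three at a general point of $\mathcal C$.*

*Proof.* After row reduction and renumbering, the coordinates of $L\circ\gamma$ are
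$$
\psi_s=\ell(x_s)^\beta+\sum_{j>3}c_{sj}\ell(x_j)^\beta\qquad(s=1,2,3).
$$
Every real line is the real zero set of some $\ell\in\mathcal C$, namely $x^{(1)}+\mathrm ix^{(2)}$ in adapted orthonormal coordinates. A line through $x_3$ that misses the other points gives a pole of $\psi_3$. Hence $\psi_3\ne0$.

Let $\ell_0\in\mathcal C$ correspond to the line through $x_1$ and $x_2$. A tangent vector at $\ell_0$ is an affine function whose gradient is orthogonal to $\nu$. If it vanishes at $x_1$ and $x_2$, it is a multiple of $\ell_0$. Therefore
$$
\rho=\ell(x_3),\qquad\sigma=\ell(x_1)/\rho,\qquad\tau=\ell(x_2)/\rho
$$
are local coordinates at $\ell_0$.

The functions $\rho^{-\beta}\psi_s$ are Laurent series in $\sigma,\tau$. Their lexicographically lowest exponents are $(\beta,0)$, $(0,\beta)$ and some $(a,b)$ with $a,b\ge0$. These three points are affinely independent because $\beta<0$. So distinct monomials of the same degree in $\psi_1,\psi_2,\psi_3$ have distinct lowest terms, and the $\psi_s$ satisfy no homogeneous relation. Since they are homogeneous of the same degree, they are algebraically independent. ∎

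*Proof of Theorem 3.1.* Choose a *first* bead in every locus and call the other beads *extra*. Give each extra bead of $i$ three edges of $O_i$, using each edge once.

Suppose first that $\beta\notin\mathbb Z$. Place $H$ on the first beads, and join each extra bead to the first beads of the three loci given by its edges. Adding a vertex of degree three preserves rigidity, so $G$ has a rigid phasing. Theorem 3.2 applies.

Now let $\beta$ be a negative integer. Then $F$ is rational, and we may compute its rank over $\mathbb C$. Put the first beads at generic real points $x_i$. For each extra bead $a$ choose $\ell_a=c_a-2\nu_a\cdot x\in\mathcal C$, and place $a$ at
$$
R\nu_a+\bigl(c_a/(2\nu_{a,1}),\,0,\,0\bigr).
$$
As $R\to\infty$, its squared distance to $x_j$ is $R\,\ell_a(x_j)+O(1)$. Its squared distance to another extra bead $a'$ is $-2R^2\,\nu_a\cdot\nu_{a'}+O(R)$. Provided that $\nu_{a,1}$, $\ell_a(x_j)$ and $\nu_a\cdot\nu_{a'}$ are all nonzero, we obtain
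$$
F_{ij}=\|x_i-x_j\|^{\alpha}+R^\beta\Bigl(\sum_{a\in P_i\text{ extra}}\ell_a(x_j)^\beta+\sum_{a\in P_j\text{ extra}}\ell_a(x_i)^\beta+O(R^{-1})\Bigr).
$$
This expansion is locally uniform, also after differentiation.

Multiply the derivatives with respect to the $\ell_a$ by $R^{-\beta}$ and let $R\to\infty$. It follows that the rank of $F$ is at least $\dim(T+\sum_aT_a)$. Here $T\subseteq\mathbb C^E$ is the column space of the Jacobian with one bead per locus. For $a\in P_i$, the space $T_a$ is the image of the differential at $\ell_a$ of $\ell\mapsto(\ell(x_j)^\beta)_{ij\in E}$. It is supported on the edges at $i$.

Let $T_a'$ be the coordinate space of the three edges given to $a$. Since $H$ is rigid, $T$ has dimension $3n-6$ and projects injectively to $\mathbb C^{E(H)}$. Hence the sum $T+\sum_aT_a'$ is direct and has dimension $N$.

We replace the $T_a'$ by the $T_a$ one at a time. When $a\in P_i$ is treated, there is a linear map $\mathbb C^E\to\mathbb C^3$ that kills the other summands and is injective on $T_a'$. It is therefore surjective on the coordinate space of the edges at $i$. By Lemma 3.3, for general $\ell_a$ the space $T_a$ has dimension three and the sum remains direct. Thus $F$ has rank $N$. ∎

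The *band graph* of width $w$ has vertices $1,\dots,n$ and edges $ij$ with $0<|i-j|\le w$.

**Corollary 3.4.** *The following graphs are locally identifiable for every $\alpha<0$.*

*(a) $K_n$ with $n\ge12$ and all $k_i\le2$.*

*(b) $K_n$ with $n\ge6k+1$ and all $k_i\le k$.*

*(c) The band graph of width $3k+1$, where $k\ge2$, $n\ge(3k+1)(3k-2)$ and all $k_i\le k$.*

*(d) The complete bipartite graph $K_{J,t}$ between a set $J$ of at least $3k+1$ loci with arbitrary copy numbers and $t$ loci with $k$ copies each, for all large $t$.*

*Proof.* We verify the hypothesis of Theorem 3.1. It is preserved when we add a locus $i$ of degree at least $3k_i$.

(a) For $n=12$, let $H$ be the icosahedron, which is rigid [10]. Its complement is 6-regular. An Eulerian orientation of the complement gives three outgoing edges at each locus.

(b) Take $V=\mathbb Z/n$. Let $H$ consist of the edges $\{i,i+s\}$ with $s=1,2,3$. It is rigid, since it contains a spanning subgraph built from a triangle by adding vertices of degree three. Choose $O_i$ among the edges $\{i,i+s\}$ with $4\le s\le3k$.

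(c) Let $H$ be the band graph of width three. For each $s=4,\dots,3k+1$, the edges $\{i,i+s\}$ form disjoint paths that cover $V$, each with at least $3k-2$ vertices. A set $S\subseteq V$ contains at most $|S|/(3k-2)$ of these paths. So it is incident to at least $|S|-|S|/(3k-2)$ of their edges. Summing over $s$ gives at least $(3k-3)|S|$ edges, and Hall's theorem provides the $O_i$.

(d) The graph $K_{4,6}$ is rigid [3]. For each four-element subset of $J$, take six new loci and join them to that subset in $H$. This makes $H$ rigid, and each new locus has at least $3k-3$ edges left for its own set. For each edge needed in a set $O_j$ with $j\in J$, take another new locus. Give its edge to $j$ to $O_j$, put three other edges in $H$, and keep $3k-3$ for its own set. ∎

## 4. Identifiability from a redundant locus

Local identifiability leaves open the possibility of several isolated solutions. We now exclude this when a locus can be deleted without losing local identifiability. Let $\Gamma(v)$ be the set of neighbors of $v$.

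**Theorem 4.1.** *Let $\alpha<0$. Suppose that $|\Gamma(v)|\ge3k_v+2$ and that $G-v$ is locally identifiable. Then $G$ is locally identifiable, and every symmetry is trivial on $\Gamma(v)\cup\{v\}$. Consequently, $G$ is identifiable in each of the following cases.*

*(a) The hypothesis holds for some locus $v$ that is adjacent to all other loci.*

*(b) The hypothesis holds for every locus, and all $k_i\ge2$.*

The proof clones $v$ many times to obtain a functional equation for a single contact. Lemma 4.3 solves that equation, using Lemma 4.2. Put $f(x)=\|x\|^\alpha$, so that
$$
\nabla^2f(x)=\alpha\|x\|^{\alpha-4}\bigl(\|x\|^2I+(\alpha-2)xx^T\bigr).\tag{4.1}
$$

**Lemma 4.2.** *Let $y_1,\dots,y_l\in\mathbb R^3$ be distinct and let $a_s,\xi_s,\eta_s\in\mathbb R^3$. Suppose that*
$$
w\mapsto\sum_s\bigl(a_s\cdot\nabla f(w-y_s)+\xi_s^T\nabla^2f(w-y_s)\,\eta_s\bigr)
$$
*is constant on a nonempty open set. Then, for each $s$, we have $a_s=0$, and $\xi_s=0$ or $\eta_s=0$.*

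*Proof.* By analyticity the function is constant on $\mathbb R^3\setminus\{y_1,\dots,y_l\}$. The two terms at $y_s$ are homogeneous of distinct negative degrees, and the other terms are bounded near $y_s$. So both terms vanish identically. Hence $a_s=0$, and by (4.1),
$$
\|x\|^2\,\xi_s\cdot\eta_s+(\alpha-2)(x\cdot\xi_s)(x\cdot\eta_s)=0\quad\text{for all }x.
$$
Taking a nonzero $x\perp\xi_s$ gives $\xi_s\cdot\eta_s=0$. Then $(x\cdot\xi_s)(x\cdot\eta_s)$ vanishes identically. ∎

**Lemma 4.3.** *For $z\in(\mathbb R^3)^k$ and $y\in(\mathbb R^3)^l$, let $K(z,y)=\sum_{a,c}f(z_a-y_c)$. Let $\varphi$ be an analytic local diffeomorphism of $(\mathbb R^3)^k$ and $\psi$ an analytic local map of $(\mathbb R^3)^l$ to itself. Suppose that*
$$
K(\varphi(z),\psi(y))=K(z,y)\tag{4.2}
$$
*on a product of open sets, where both $(z,y)$ and $(\varphi(z),\psi(y))$ consist of distinct points. Then locally, after permuting the components of $\varphi$ and of $\psi$, there is one isometry $g$ with $\varphi_a(z)=g(z_a)$ and $\psi_c(y)=g(y_c)$ for all $a,c$.*

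*Proof.* If $D\psi(y)\eta=0$, then the derivative of $K(z,y)$ in the direction $\eta$ vanishes for all $z$. Varying one $z_a$ and applying Lemma 4.2 gives $\eta=0$. So $\psi$ is a local diffeomorphism too.

Let $\partial$ and $\partial'$ be directional derivatives in two different points $y_c$ and $y_{c'}$. Then $\partial\partial'$ kills the right side of (4.2). Hence $\sum_aQ(\varphi_a(z))=0$, where
$$
Q(w)=\sum_s\bigl((\partial\psi_s)^T\nabla^2f(w-\psi_s)\,\partial'\psi_s-\partial\partial'\psi_s\cdot\nabla f(w-\psi_s)\bigr).
$$
Since $\varphi$ is open, $Q$ is constant on an open set. By Lemma 4.2, for each $s$ we have $\partial\psi_s=0$ or $\partial'\psi_s=0$. Thus each block row of $D\psi$ has at most one nonzero $3\times3$ block. As $D\psi$ is invertible, these blocks form a locally constant permutation pattern. After permuting, $\psi_c$ depends only on $y_c$. By the same argument, $\varphi_a$ depends only on $z_a$.

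Put $x=z_a-y_c$ and $x'=\varphi_a(z_a)-\psi_c(y_c)$. The mixed derivative of (4.2) in $z_a$ and $y_c$ gives
$$
D\varphi_a^T\,\nabla^2f(x')\,D\psi_c=\nabla^2f(x).
$$
By (4.1), $\det\nabla^2f(x)=\alpha^3(\alpha-1)\|x\|^{3\alpha-6}$. Therefore
$$
\det D\varphi_a\,\det D\psi_c=(\|x'\|/\|x\|)^{6-3\alpha}.
$$
It follows that $\log\|x'\|-\log\|x\|$ is a function of $z_a$ plus a function of $y_c$, so its mixed derivative vanishes. Since $\det\nabla^2\log\|x\|=-\|x\|^{-6}$, taking determinants again gives
$$
\det D\varphi_a\,\det D\psi_c=(\|x'\|/\|x\|)^{6}.
$$
As $\alpha\ne0$, we conclude that $\|x'\|=\|x\|$.

The mixed derivative of $\|x'\|^2=\|x\|^2$ gives $D\varphi_a^TD\psi_c=I$, so both maps are affine. The second derivative in $z_a$ shows that $D\varphi_a$ is orthogonal, and hence equal to $D\psi_c$. Finally, $\|x'\|=\|x\|$ forces the translation parts to agree. This holds for all $a$ and $c$. ∎

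*Proof of Theorem 4.1.* Fix $j\in\Gamma(v)$ and put $J=\Gamma(v)\setminus\{j\}$ and $k=k_v$. By Corollary 3.4(d), $K_{J,t}$ is locally identifiable for some $t$. In particular, a velocity supported on $P_v$ that preserves the contacts with $J$ to first order is zero. Since $G-v$ is locally identifiable, so is $G$.

Let $\Phi$ be a symmetry. Shrink its domain and use a frame of three beads of $J$, both for $p$ and for $\Phi(p)$. Write $p=(x,y,z)$, where $z$ lists the beads of $v$, $y$ those of $j$, and $x$ the rest. Write $\Phi=(\xi,\psi,\varphi)$ accordingly.

After shrinking further, the contact map of $G-v$ is injective near $(\xi,\psi)$. Its value there does not depend on $z$, so neither does $(\xi,\psi)$. Thus $D\Phi$ is block triangular, and both $(x,y)\mapsto(\xi,\psi)$ and $z\mapsto\varphi$ are local diffeomorphisms.

Take $t$ independent values $z^1,\dots,z^t$ of $z$. The two configurations
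$$
(x_J,z^1,\dots,z^t)\qquad\text{and}\qquad\bigl(\xi_J(x,y),\,\varphi(x,y,z^1),\dots,\varphi(x,y,z^t)\bigr)
$$
of $K_{J,t}$ have the same contacts. The first does not depend on $y$. The second is a submersion in $(x,y,z^1,\dots,z^t)$, so for a dense set of these parameters the contact map of $K_{J,t}$ is an immersion at it. Differentiating in $y$ shows that $\varphi$ does not depend on $y$.

For fixed $x$, equality of the contact $vj$ is now exactly (4.2). By Lemma 4.3, the beads of $v$ and $j$ are moved by one isometry, up to relabeling.

Repeat this for every $j\in\Gamma(v)$, shrinking the domain each time. Fix the positions outside $v$ and a representative of their image. The map $z\mapsto\varphi$ on an open set then determines the isometry, which is therefore the same for all $j$. So $\Phi$ is trivial on $\Gamma(v)\cup\{v\}$. Part (a) follows from Lemma 2.2.

For (b), take a generic $p$, and let $g_v$ be the isometry obtained at $v$. If $uv\in E$, then $g_u^{-1}g_v$ permutes the positions of the beads in $P_u\cup P_v$. These are at least four generic points, so $g_u=g_v$. A locally identifiable graph is connected. Hence $\Phi$ is trivial on $V$, and Lemma 2.2 applies. ∎

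The best sampled entries of a Hi-C matrix lie near its diagonal, and a few diagonals are enough.

**Corollary 4.4.** *Let $\alpha<0$, let all $k_i=k\ge2$, and let $n>(3k+1)(3k-2)$. The band graph of width $3k+2$ is identifiable. The band graph of width $3k$ is not locally identifiable.*

*Proof.* The first graph has minimum degree $3k+2$. After deleting any locus, it contains a spanning band graph of width $3k+1$. Apply Corollary 3.4(c) and Theorem 4.1(b). The second graph has $3kn-\binom{3k+1}{2}<N$ edges. ∎

## 5. Identifiability from redundant contacts

Section 4 required a whole locus to be redundant. For irrational exponents we now give a condition that is both necessary and sufficient.

**Theorem 5.1.** *Let $|P|\ge8$ and $\alpha<0$. If $G$ is identifiable, then*

*(i) $G-e$ has a rigid phasing for every $e\in E$, and*

*(ii) $\widehat G$ is globally rigid.*

*If $\alpha$ is irrational, then (i) and (ii) imply that $G$ is identifiable. For fixed $G$ and fixed copy numbers, this converse fails for at most finitely many $\alpha$.*

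Condition (ii) says that fully phased data would suffice. Condition (i) is therefore the exact price of losing the phase.

We use three known facts about generic frameworks in $\mathbb R^3$ with at least five vertices.

- Global rigidity depends only on the graph [7, 11].
- A globally rigid graph has a connected rigidity matroid, that is, any two edges lie in a common circuit [9, Theorem 3.5].
- Suppose that two generic frameworks of a globally rigid graph have the same edge lengths up to a permutation of the edges. Then this permutation is induced by an automorphism of the graph [12, Theorem 3.4].

Lemma 5.2 proves necessity. Lemmas 5.3 and 5.4 show that a symmetry acts by monomials on ratios of bar lengths. Lemma 5.5 shows that it then permutes the bar lengths.

**Lemma 5.2.** *Let $|P|\ge8$ and $\alpha<0$. If $G$ is identifiable, then (i) and (ii) hold.*

*Proof.* If (ii) fails, a generic $p$ has a noncongruent $q$ with the same bar lengths. Suppose that $q$ is congruent to a relabeling of $p$. The bar lengths of $p$ are distinct, so this relabeling fixes every bar. Since $G$ has no isolated locus, it is the identity, a contradiction. Thus $q$ is not equivalent to $p$.

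If (i) fails for $e$, then the Jacobian of $G-e$ has generic rank $N-1$ by Theorem 3.2. Let $F_0$ consist of $N-1$ independent coordinates of $F$, none equal to $F_e$. Let $\mathcal X^\circ\subseteq\mathcal X$ be the open set on which relabelings act freely.

The set $\mathcal X\setminus\mathcal X^\circ$ has codimension at least two. Indeed, suppose that a nontrivial relabeling of $p$ is realized by an isometry $g$. Then $g$ is not the identity. The configuration is determined by $g$, by a fixed point of $g$ for each fixed bead, and by one point for each longer cycle. This uses at most $6+2|P|\le3|P|-2$ parameters.

Next consider a sequence of configurations with constant $F_0$ and diverging diameter. Along a subsequence, the beads split into at least two clusters whose shapes converge and whose mutual distances tend to infinity. Since $\alpha<0$, the bars occurring in $F_0$ keep positive length, and terms between different clusters tend to zero. So the value of $F_0$ is a smooth function of the limiting shapes. These depend on at most $N-3$ parameters.

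By Sard's theorem, almost every value in $\mathbb R^{N-1}$ is regular for $F_0$, is not attained outside $\mathcal X^\circ$, and is not such a limit. Therefore, for almost every $p$, the fiber of $F_0$ through $p$ is a compact one-dimensional submanifold of $\mathcal X^\circ$. Modulo relabeling, it is a union of circles.

On the circle through $p$, every coordinate other than $F_e$ is constant, because the Jacobian of $G-e$ never has rank above $N-1$. The derivative of $F_e$ along the circle is nonzero at $p$, because $G$ is locally identifiable. Hence $F_e$ takes the same value at a second point of the circle, and $G$ is not identifiable. ∎

For the next three lemmas, assume that $\alpha$ is irrational and that (i) and (ii) hold. Let $\Phi$ be a symmetry. By Theorem 3.2, we may restrict it to a small coordinate ball $U$ on which the Jacobian of every $G-e$ has rank $N$. Write $d_b'=d_b\circ\Phi$ and $t_b'=t_b\circ\Phi$.

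A *contact stress* at $p$ is a vector $\omega\in\mathbb R^E$ with $\sum_e\omega_e\nabla F_e(p)=0$. We put $\omega_b=\omega_e$ for $b\in B_e$.

**Lemma 5.3.** *The vectors $(\omega_bt_b(p))_{b\in B}$, for $p\in U$ and $\omega$ a contact stress at $p$, span the hyperplane of $\mathbb R^B$ with coordinate sum zero.*

*Proof.* They lie in this hyperplane by Euler's identity for the homogeneous map $F$. Let $c\in\mathbb R^B$ be orthogonal to all of them. We show that $c$ is constant.

At every configuration representing a point of $U$, the linear system
$$
\sum_{b\in B_e}t_b\,(\nabla\log d_b\cdot w-c_b)=0\qquad(e\in E)
$$
has a solution $w$. Impose six constant linear conditions on $w$ that exclude infinitesimal isometries at a general configuration. By Lemma 2.3, the $t_b$ are algebraically independent over $\mathbb R(p)$, and the system has a unique solution over $\mathbb R(p)(t)$.

For each $e$, Cramer's rule determines $w$ from the equations of $G-e$. So $w$ does not involve the $t_b$ with $b\in B_e$. Hence $w$ is rational in $p$. Comparing coefficients of the $t_b$ gives $\nabla d_b\cdot w=c_bd_b$ for all $b$.

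Let $\lambda$ be a stress of the bar framework $(\widehat G,p)$, meaning that $\sum_b\lambda_b\nabla d_b=0$. Wherever $w$ is defined, we get
$$
\sum_bc_b\lambda_bd_b=0.\tag{5.1}
$$
Fix a generic $p$ at which $w$ is defined. Let $\ell$ be a real affine function close to the constant $1$, and put $\ell_u=\ell(p_u)$. The configuration $(p_u/\ell_u)_u$ has the stress $(\lambda_{uv}\ell_u\ell_v)_{uv}$, since
$$
\sum_v\lambda_{uv}(\ell_vp_u-\ell_up_v)=p_u\sum_v\lambda_{uv}(\ell_v-\ell_u)-\ell_u\sum_v\lambda_{uv}(p_v-p_u)=0.
$$
Applying (5.1) to it gives the following identity of rational functions of $\ell$:
$$
\sum_{uv\in B}c_{uv}\lambda_{uv}\Bigl(\|p_u\|^2\frac{\ell_v}{\ell_u}+\|p_v\|^2\frac{\ell_u}{\ell_v}-2\,p_u\cdot p_v\Bigr)=0.
$$
Taking the residue along $\ell_u=0$ shows that $\sum_vc_{uv}\lambda_{uv}\ell(p_v)=0$ whenever $\ell(p_u)=0$. This says that $(c_b\lambda_b)_b$ is again a stress.

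A circuit supports a unique stress up to scale, so $c$ is constant on every circuit. The rigidity matroid of $\widehat G$ is connected by (ii), so $c$ is constant. ∎

**Lemma 5.4.** *There are a positive function $h$ on $U$, constants $\kappa_b>0$ and vectors $a_b\in\mathbb R^B$ such that $t_b'=h\,\kappa_b\,d^{a_b}$ for all $b\in B$.*

*Proof.* Let $\mathcal M$ be the field of fractions of the analytic functions on $U$. Let $\delta:\mathcal M\to\Omega_{\mathcal M/\mathbb R}$ be the universal derivation into the Kähler differentials. Consider the lists $D=(d,d')$ and $T=(t,t')$, each of length $2|B|$, and put
$$
\theta_i=\frac{\delta T_i}{T_i}-\beta\,\frac{\delta D_i}{D_i}.
$$
Each partial derivative $\partial$ on $U$ acts on Kähler differentials by $g\,\delta g'\mapsto(\partial g)\,\delta g'+g\,\delta(\partial g')$. This action sends $\theta_i$ to $\delta(\partial T_i/T_i-\beta\,\partial D_i/D_i)=0$. Hence the space of $\mathcal M$-linear relations among the $\theta_i$ is closed under partial derivatives. Its reduced echelon basis therefore has constant entries.

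Since $F\circ\Phi=F$, the contact stresses at $p$ and at $\Phi(p)$ coincide. Let $\omega$ be an analytic field of contact stresses on $U$. Each $d_b$ is a polynomial in the coordinates of $p$, so the stress equation gives $\sum_b\omega_bt_b\,\delta d_b/d_b=0$. The same holds for $t'$ and $d'$. Moreover, $\sum_{b\in B_e}\delta t_b=\sum_{b\in B_e}\delta t_b'$ for every $e$. Thus $(\omega_bt_b,\,-\omega_bt_b')_b$ is a relation among the $\theta_i$. By the previous paragraph, its value at each point of $U$ is a constant relation.

Let $Z\subseteq\mathbb Q^B\times\mathbb Q^B$ consist of the vectors whose two parts both have sum zero, and put $Z_{\mathbb R}=Z\otimes\mathbb R$. Define
$$
\mathcal R=\Bigl\{c\in Z_{\mathbb R}:\sum_ic_i\theta_i=0\Bigr\},\qquad
\Lambda=\{(m,m')\in Z\times Z:\ T^mD^{m'}\text{ is constant}\}.
$$
Lemma 5.3 and Euler's identity give $\dim\mathcal R\ge|B|-1$. Let $S\subseteq Z_{\mathbb R}$ be the real span of the vectors $\beta m+m'$ with $(m,m')\in\Lambda$, and let $s=\dim S$. For every $c\in S$, the function $\sum_ic_i\log D_i$ is constant. We bound $\dim_{\mathbb Q}\Lambda$ in two ways.

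For the lower bound we use the following result [1; 17, Proposition 4]. If $\gamma_j\in\mathbb R$ are linearly independent over $\mathbb Q$ and $\sum_j\gamma_j\,\delta g_j/g_j=0$, then each $g_j$ is algebraic over $\mathbb R$, and hence constant. It follows that every real relation among the $\delta T_i/T_i$ and $\delta D_i/D_i$ is a real combination of rational relations that come from constant monomials. So $(c,-\beta c)\in\Lambda\otimes\mathbb R$ for every $c\in\mathcal R$. These vectors lie in the kernel of the surjection $\Lambda\otimes\mathbb R\to S$ given by $(m,m')\mapsto\beta m+m'$. Hence
$$
\dim_{\mathbb Q}\Lambda\ge s+\dim\mathcal R.
$$

For the upper bound, note that $\Lambda$ is the kernel of the $\mathbb Q$-linear map $Z\times Z\to Z_{\mathbb R}/S$ given by the same formula. Choose elements of $Z$ that form a real basis of $Z_{\mathbb R}/S$. Since $\beta$ is irrational, these elements and their multiples by $\beta$ are linearly independent over $\mathbb Q$. The image thus has dimension at least $2(\dim Z-s)$, and so
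$$
\dim_{\mathbb Q}\Lambda\le2s.
$$

We conclude that $s\ge|B|-1$. The $\log d_b$ are independent modulo constants by Lemma 2.3. So $S$ projects injectively to the second part of $Z_{\mathbb R}$, which has dimension $|B|-1$, and this projection is onto. Consequently each $\log(d_b'/d_{b_0}')$, for a fixed bar $b_0$, is a real combination of the functions $\log d_c$ plus a constant. Take $h=t_{b_0}'$. ∎

**Lemma 5.5.** *There is a permutation $\pi$ of $B$ that preserves every $B_e$ and satisfies $d_b'=d_{\pi(b)}$ for all $b$.*

*Proof.* Put $M_e=\sum_{b\in B_e}\kappa_bd^{a_b}$. Then $F_e=hM_e$, and so for distinct edges $e$ and $e'$,
$$
F_eM_{e'}=F_{e'}M_e.\tag{5.2}
$$
Group the terms by their exponents in the rational vector space $W=(\mathbb R/\mathbb Q)^B$. By Lemma 2.3, the identity holds separately in each class. All terms are positive, so the same classes occur on both sides.

Let $\Delta_e$ and $\Delta_e'$ be the convex hulls in $W\otimes_{\mathbb Q}\mathbb R$ of the exponents of $F_e$ and $M_e$. Then
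$$
\Delta_e+\Delta_{e'}'=\Delta_{e'}+\Delta_e'.\tag{5.3}
$$
The exponents $\beta\mathbf 1_b$ of the $t_b$ are linearly independent in $W$. Thus $\Delta_e$ is a simplex with $|B_e|$ vertices. Its direction space $L_e$ meets $L_{e'}$ only in zero.

The edge directions of a Minkowski sum are exactly those of its summands. By (5.3), every edge direction of $\Delta_e$ is therefore an edge direction of $\Delta_e'$. Since $\Delta_e'$ has at most $|B_e|$ vertices, it is also a simplex with direction space $L_e$. Projecting (5.3) along $L_{e'}$ shows that $\Delta_e'$ is a translate of $\Delta_e$. By (5.3) again, the translation is the same for all $e$.

Hence there is a permutation $\pi$ preserving each $B_e$ such that
$$
t_b'=h'\,\mu_b\,t_{\pi(b)}.
$$
Here $h'$ does not depend on $b$, and $\mu_b$ is a positive multiple of a monomial with rational exponents. Now (5.2) becomes
$$
\sum_{b\in B_e}\sum_{c\in B_{e'}}(\mu_b-\mu_c)\,t_{\pi(b)}t_{\pi(c)}=0.
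$$
Different pairs $(b,c)$ lie in different classes of $W$, so $\mu_b=\mu_c$ by Lemma 2.3. Thus all $\mu_b$ equal one function $\mu$. Summing over $B_e$ gives $F_e=h'\mu F_e$. Hence $h'\mu=1$ and $t_b'=t_{\pi(b)}$. ∎

*Proof of Theorem 5.1.* Necessity is Lemma 5.2. Let $\alpha$ be irrational, assume (i) and (ii), and let $\Phi$ be a symmetry. For almost every $p\in U$, both $p$ and $\Phi(p)$ have generic representatives. By [12], the permutation $\pi$ of Lemma 5.5 is induced by an automorphism $\sigma$ of $\widehat G$.

This automorphism preserves $P_i\cup P_j$ for every edge $ij$. Every locus of a locally identifiable graph has at least two neighbors, so $\sigma$ preserves every $P_i$. By (ii), $\Phi(p)$ is congruent to $p$ relabeled by $\sigma$. Lemma 2.2 shows that $G$ is identifiable.

Finally, the set of pairs $(\alpha,p)$ that admit an inequivalent solution is definable in the real exponential field, which is o-minimal [21]. A definable set is null exactly when it has empty interior. So the set of $\alpha<0$ for which $G$ is not identifiable is definable, and hence a finite union of points and intervals. Under (i) and (ii) it contains no irrational number, so it is finite. ∎

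*Proof of Theorem 2.1.* With $k$ copies per locus, local identifiability requires $\binom n2\ge3kn-6$, that is, $n(6k+1-n)\le12$. For $n\ge2$, this forces $n\ge12$ if $k=2$ and $n\ge6k+1$ if $k\ge3$. Corollary 3.4(a) and (b) give the converses.

Theorem 4.1(a) now gives identifiability for $k=2$ and $n\ge13$, and it also gives part (c). For $k=2$ and $n=12$ we have $|E|=N=66$. So condition (i) fails, and $G$ is not identifiable.

It remains to treat $k\ge3$ and $n=6k+1$. Here $G$ has a rigid phasing by Theorem 3.2, and $|E|=N+6$. Some edge can therefore be omitted, and by symmetry any edge can. This is (i). The graph $\widehat G$ contains a $K_5$, and every other bead is adjacent to at least four of its vertices. This gives (ii), and Theorem 5.1 applies. ∎

## 6. Counting conditions

The criteria above refer to rigidity in $\mathbb R^3$, which has no description by a simple count. For unphased data, several cases do have one. This section depends on the preprint [14]; the preceding sections do not. For $A\subseteq E$, let $V(A)$ be the set of loci incident to $A$.

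**Theorem 6.1.** *Let $n\ge3$, and suppose that $\alpha<0$ is not an even integer.*

*(a) Let all $k_i\ge3$. Then $G$ is locally identifiable if and only if it has a set of $N$ edges in which every nonempty subset $A$ satisfies $|A|\le3\sum_{i\in V(A)}k_i-6$.*

*(b) Let all $k_i=2$. Then $G$ is locally identifiable if and only if it has disjoint edge sets $E_1$ and $E_2$, of sizes $n$ and $5n-6$, such that $|A|\le|V(A)|$ for all $A\subseteq E_1$ and $|A|\le5|V(A)|-6$ for all nonempty $A\subseteq E_2$.*

*(c) Let all $k_i\ge3$ and let $\alpha$ be irrational. Then $G$ is identifiable if and only if every $G-e$ satisfies the condition in (a) and no cut vertex of $G$ has copy number three.*

Recall that a *coloop* of an edge set $X$ is an element in no circuit of $X$. We use the following fact: every element of $X$ that is not a coloop lies in a $K_5$ contained in the closure of $X$ in the rigidity matroid. It follows by combining [14, Theorem 1.1] with [6, Lemma 3.3 and Theorem 5.7].

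**Lemma 6.2.** *For arbitrary copy numbers, suppose that $B_A$ has no coloops. Then its closure contains the clique on $P_i\cup P_j$ for every $ij\in A$.*

*Proof.* The closure is invariant under relabeling. Take a $K_5$ in the closure that contains a bar of $ij$, and extend it to a maximal clique $Q$. For a transposition $\tau$ within a locus, $Q$ and $\tau Q$ share at least four beads. Their union is rigid, so it is a clique of the closure. Thus $\tau Q=Q$, and $Q$ is a union of loci. ∎

*Proof of Theorem 6.1.* By Rado's theorem on independent transversals, an edge set has an independent phasing if and only if $|A|\le r(B_A)$ for all its subsets $A$.

Let $A^+$ be $B_A$ together with the cliques on the sets $P_i$ for $i\in V(A)$. If $A$ is a minimal set violating the inequality, then $r(B_{A-e})=r(B_A)$ for all $e\in A$, so $B_A$ has no coloops. Lemma 6.2 then gives $r(B_A)=r(A^+)$. We may therefore replace the condition by $|A|\le r(A^+)$.

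(a) For connected $A$, the graph $A^+$ consists of cliques glued along at least three beads, so it is rigid. The rank is additive over components. Now apply Theorem 3.2.

(b) View each locus as a rod. The four bars of an edge span all bar constraints between its two rods. Tay's theorem on generic rod-bar frameworks [20; 18, section 4] gives
$$
r(A^+)=|V(A)|+\min\sum_s\bigl(5|V(A_s)|-6\bigr),
$$
where the minimum is over partitions of $A$ into nonempty sets $A_s$. Both summands are polymatroid rank functions. The matroid induced by their sum is the union of the matroids that they induce [16]. These are the two count matroids in the statement, of ranks at most $n$ and $5n-6$.

(c) A cut vertex with three beads makes $\widehat G$ fail to be 4-connected, and hence fail to be globally rigid [13]. So necessity follows from Theorem 5.1. For sufficiency we must prove (ii). By Tanigawa's theorem [19], it is enough to show that $\widehat G-x$ is rigid for every bead $x$.

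Let $x\in P_i$. By symmetry, either all or none of the bars of an edge are coloops of $\widehat G-x$. Let $A$ be the set of edges of the first kind; each has at least six bars in $\widehat G-x$. Let $X$ be the set of the other bars of $\widehat G-x$.

Let $Q_1,\dots,Q_c$ be the components of $(V,E\setminus A)-i$ that are joined to $i$ by an edge outside $A$. By Lemma 6.2, the beads of each $Q_s$ together with $P_i\setminus\{x\}$ form a clique in the closure of $X$. If $k_i\ge4$ or $c\le1$, restoring $x$ therefore raises the rank of $X$ by at most $3$. Otherwise it raises the rank by at most $2+c$. In that case $i$ is not a cut vertex, so each $Q_s$ meets an edge of $A$, and $c\le2|A|$. In all cases,
$$
r(B_{E\setminus A})\le r(X)+3+2|A|.
$$
A rigid phasing of $G$ gives $N\le|A|+r(B_{E\setminus A})$. Hence
$$
r(\widehat G-x)\ge r(X)+6|A|\ge N-3+3|A|\ge N-3,
$$
and $\widehat G-x$ is rigid. ∎

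## 7. Discussion

The nonidentifiability found in [2] does not carry over to contacts that add as negative powers of distance. For every such power, noiseless unphased data determine almost every diploid configuration from 13 loci onward, and this number is optimal. The same holds for bounded copy numbers from $6k+2$ loci onward, which is relevant to cancer genomes.

Two gaps remain. For even negative exponents, we prove that a rigid phasing is necessary for local identifiability, but we prove sufficiency only under the stronger hypothesis of Theorem 3.1. For rational exponents, we prove that conditions (i) and (ii) are necessary for uniqueness, but a given graph might have finitely many exponents for which they are not sufficient. In particular, the threshold for ploidy $k\ge3$ could be $6k+2$ rather than $6k+1$ at those exponents. We conjecture that both characterizations hold for all $\alpha<0$.

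Our results concern almost every configuration, so they do not cover null sets such as chains with exactly equal bead spacing. They also provide no reconstruction algorithm or noise bound. Efficient and stable recovery, and the joint estimation of $\alpha$ and the copy numbers, are natural next problems.

## References

1. J. Ax, On Schanuel's conjectures, *Ann. of Math.* 93 (1971).
2. A. Belyaeva, K. Kubjas, L. J. Sun and C. Uhler, Identifying 3D genome organization in diploid organisms via Euclidean distance geometry, *SIAM J. Math. Data Sci.* 4 (2022); arXiv:2101.05336.
3. E. D. Bolker and B. Roth, When is a bipartite graph a rigid framework?, *Pacific J. Math.* 90 (1980).
4. A. G. Cauer, G. Yardımcı, J.-P. Vert, N. Varoquaux and W. S. Noble, Inferring diploid 3D chromatin structures from Hi-C data, bioRxiv:644294 (2019).
5. D. Cifuentes, J. Draisma, O. Henriksson, A. Korchmaros and K. Kubjas, 3D genome reconstruction from partially phased Hi-C data, *Bull. Math. Biol.* 86 (2024), 33.
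6. K. Clinch, B. Jackson and S. Tanigawa, Abstract 3-rigidity and bivariate $C_2^1$-splines II: Combinatorial characterization, arXiv:1911.00207.
7. R. Connelly, Generic global rigidity, *Discrete Comput. Geom.* 33 (2005).
8. S. Dewar, G. Grasegger, K. Kubjas, F. Mohammadi and A. Nixon, Single-cell 3D genome reconstruction in the haploid setting using rigidity theory, *J. Math. Biol.* 90 (2025), 45.
9. D. Garamvölgyi, S. J. Gortler and T. Jordán, Globally rigid graphs are fully reconstructible, *Forum Math. Sigma* 10 (2022), e51.
10. H. Gluck, Almost all simply connected closed surfaces are rigid, in *Geometric Topology*, Lecture Notes in Math. 438, Springer, 1975.
11. S. J. Gortler, A. D. Healy and D. P. Thurston, Characterizing generic global rigidity, *Amer. J. Math.* 132 (2010).
12. S. J. Gortler, L. Theran and D. P. Thurston, Generic unlabeled global rigidity, *Forum Math. Sigma* 7 (2019); arXiv:1806.08688.
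13. B. Hendrickson, Conditions for unique graph realizations, *SIAM J. Comput.* 21 (1992).
14. B. Jackson and S. Tanigawa, A proof of Graver's maximality conjecture, arXiv:2612.32313 (2026).
15. E. Lieberman-Aiden et al., Comprehensive mapping of long-range interactions reveals folding principles of the human genome, *Science* 326 (2009).
16. J. S. Pym and H. Perfect, Submodular functions and independence structures, *J. Math. Anal. Appl.* 30 (1970).
17. M. Rosenlicht, On Liouville's theory of elementary functions, *Pacific J. Math.* 65 (1976).
18. S. Tanigawa, Generic rigidity matroids with Dilworth truncations, *SIAM J. Discrete Math.* 26 (2012); arXiv:1010.5699.
19. S. Tanigawa, Sufficient conditions for the global rigidity of graphs, *J. Combin. Theory Ser. B* 113 (2015); arXiv:1403.3742.
20. T.-S. Tay, Linking $(n-2)$-dimensional panels in $n$-space II: $(n-2,2)$-frameworks and body and hinge structures, *Graphs Combin.* 5 (1989).
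21. A. J. Wilkie, Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function, *J. Amer. Math. Soc.* 9 (1996).
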